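# On the Local Convergence of Deep Q-Networks with ε-Greedy Exploration: Counterexamples and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the convergence theorem of Zhang et al. (2023) for the Deep Q-Network (DQN) with ε-greedy exploration. **That theorem is false as stated, so it cannot be proved at full strength.** We give a finite Markov decision process on which its hypotheses hold and both conclusions fail. We then give a short proof of a corrected theorem for the same algorithm and networks. It retains the rate $\gamma+c_\varepsilon(1-\gamma)$, the success probability, and an error of order $(1-\gamma)^{-2}N^{-1/2}$. It adds mixing and regularity assumptions, caps the exploration probability, and measures each contraction step in function space. The proof uses one linearization, one orthogonal projection and one energy identity.

## 1. Introduction

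A DQN learns the optimal action-value function $Q^\star$ by fitting a neural network to labels produced by a frozen copy of itself. The frozen copy also chooses the data, through an ε-greedy policy. An analysis must therefore handle a non-convex regression whose labels and sampling distribution both change.

Theorem 1 of Zhang et al. [1] asserts that, under a particular exploration schedule, the weights contract geometrically and the final error is of order $N^{-1/2}$. Its argument passes through layerwise Hessian bounds, a comparison with Gaussian inputs, and covering arguments. We know of no other proof, and of no earlier correction.

| Work | Model | Inner solver | Data | Contraction |
|---|---|---|---|---|
| Fellows et al. [2] | nonlinear | gradient steps | fixed distribution | under stability conditions |
| van der Laan & Kallus [3] | convex class | exact regression | reweighted, offline | in an occupancy norm |
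| Zhang et al. [1] | ReLU network | heavy ball | ε-greedy | claimed in Frobenius norm |
| This paper | ReLU network | heavy ball | ε-greedy | in $L^2(\mu^\star)$ |

**Contributions.**

**1. Counterexamples to the original statement.** The prescribed schedule can leave the weights frozen at their initial value. Even with a single action, the claimed Frobenius contraction fails.

**2. A corrected theorem with a short proof.** It allows any momentum in $[0,1)$ and any exploration schedule below an explicit cap. No result of [1] is used.

**3. A growth condition that allows depth.** The curvature constant defined in [1] is zero for every network with at least two hidden layers. We use a weaker condition that can hold at any depth.

## 2. Related Works

**Q-learning with linear function approximation.** Our contraction step is the argument of Tsitsiklis and Van Roy [4]: a projected Bellman operator contracts in the $L^2$ norm of the stationary distribution. Meyn [5] studies stability under a small exploration probability. Mehta and Meyn [6] show that realizable problems can have several projected Bellman solutions, which is a reason to seek a local theorem.

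**Q-learning with general function approximation.** The closest work is that of van der Laan and Kallus [3]. They use the fact that control behaves like policy evaluation near the optimum, and they handle the hard maximum through an action gap. We use the same principle with ReLU networks, finitely many gradient steps and unweighted data. Fellows et al. [2] treat a whole inner loop as one update of the target, as we do.

**Exploration and optimization.** Our first counterexample adapts the classical combination lock; see Dann et al. [7]. The comparison of stationary distributions is a standard perturbation argument [8]. The heavy-ball method is Polyak's [9], and our energy is the usual one for a discretized damped oscillator. Kassing and Weissmann [10] study heavy ball near non-isolated minimizers.

## 3. Problem Formulation: Notation, Background, and Algorithm

**The Markov decision process.** The action set $\mathcal A$ is finite, rewards satisfy $|r|\le R_{\max}$, and $\gamma\in(0,1)$. With $z=(s,a)$ and $V^\star(s)=\max_aQ^\star(s,a)$, the Bellman equation is
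$$Q^\star(z)=r(z)+\gamma\,\mathbb E[V^\star(s')\mid z].$$
Let $\pi^\star$ be a deterministic optimal policy. Its stationary distributions on states and on state-action pairs are $\nu^\star$ and $\mu^\star$.

**The network.** For features $x(z)\in\mathbb R^d$ with $\|x\|\le1$, the network of depth $L$ and width $K$ is
$$Q(W;z)=K^{-1}\mathbf 1^\top\phi\big(W_L^\top\cdots\phi(W_1^\top x(z))\big),\qquad \phi(v)=\max\{v,0\}.$$
Weights carry the Frobenius norm $\|\cdot\|$, and gradients use $\phi'(0)=0$. The activation pattern changes finitely often along a segment. Hence, for $u=W-W'$,
$$Q(W;z)-Q(W';z)=\int_0^1\nabla Q(W'+\lambda u;z)^\top u\,d\lambda.\tag{1}$$

**The algorithm.** Outer loop $t=0,\dots,T-1$ follows the $\varepsilon_t$-greedy policy of $Q(W^{(t,0)})$. Starting with $W^{(t,-1)}=W^{(t,0)}$, it takes $M$ steps
$$W^{(t,m+1)}=W^{(t,m)}-\eta g_t^{(m)}+\beta\big(W^{(t,m)}-W^{(t,m-1)}\big)$$
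and sets $W^{(t+1,0)}=W^{(t,M)}$. As in [1, Appendix A.2], the gradient averages $N$ transitions:
$$g_t^{(m)}=\frac1N\sum_{i=1}^N\Big(Q(W^{(t,m)};z_i)-r(z_i)-\gamma\max_aQ(W^{(t,0)};s_i',a)\Big)\nabla Q(W^{(t,m)};z_i).$$

## 4. Theoretical Results

### 4.1 Takeaways of the Theoretical Findings

**(T1) Exploration must be limited by the mixing time.** Otherwise random actions can keep the agent away from the states that $\pi^\star$ visits.

**(T2) The contraction takes place in function space.** The weights inherit its rate, with a condition-number prefactor.

**(T3) Distribution shift is a relative error.** The mean gradient vanishes at $Q^\star$ under every sampling distribution. A small shift therefore changes the rate but adds no bias.

### 4.2 Assumptions

The first two assumptions are those of [1], in the form in which its proof uses them.

**Assumption 1.** The set $\mathcal W^\star=\{W:Q(W)=Q^\star\}$ contains a point $W^\star$.

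**Assumption 2.** Given the past, each mini-batch is i.i.d. from the stationary distribution of the current behavior policy.

Define
$$e(W)=\operatorname{dist}(W,\mathcal W^\star),\quad \mathcal E(W)=\|Q(W)-Q^\star\|_{L^2(\mu^\star)},\quad \psi=\nabla Q(W^\star),\quad \Sigma=\mathbb E_{\mu^\star}\psi\psi^\top.$$
Write $e_t$ and $\mathcal E_t$ for the errors at $W^{(t,0)}$. The constant in [1, Definition 2] is $\rho_0=\lambda_{\min}(\Sigma)$.

The next two assumptions are additional.

**Assumption 3.** For $\nu^\star$-almost every $s$, the optimal action is unique and $W\mapsto\nabla Q(W;s,\pi^\star(s))$ is continuous at $W^\star$.

Continuity holds whenever no pre-activation is exactly zero.

**Assumption 4.** There is $H\ge1$ such that, for $W$ near $W^\star$ and $\varepsilon\le1/H$, the state kernel $P$ of the ε-greedy policy of $Q(W)$ satisfies
$$\sum_{k\ge0}\sup_{s,\tilde s}\mathrm{TV}\big(P^k(s,\cdot),P^k(\tilde s,\cdot)\big)\le H.$$

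A similar condition appears in [1], but only in its extension to dependent samples. The last assumption replaces $\rho_0>0$.

**Assumption 5.** There is $\rho>0$ such that $\mathcal E(W)\ge\sqrt\rho\,e(W)$ near $W^\star$.

Given Assumption 3, the condition $\rho_0>0$ implies Assumption 5 with $\rho=\rho_0/4$ and makes $W^\star$ isolated in $\mathcal W^\star$. Appendix F proves this and treats deeper networks.

### 4.3 Major Theoretical Results

Fix $c_\varepsilon\in(0,(1-\gamma)^2]$ and $q>1$, and put $\kappa=\gamma+c_\varepsilon(1-\gamma)$. Let $C_t$ be the fraction of non-optimal greedy actions in loop $t$. We first restate the original theorem, writing two of its $\Theta(\sqrt N)$ factors as $b_1\sqrt N$ and $b_2\sqrt N$.

**Claim Z** ([1, Theorem 1]). *Take Assumptions 1 and 2, $N=\Omega(\rho_0^{-2}K^3LdT\log q)$, and a constant $C_{\max}$ exceeding every $C_t$. Suppose*
$$C_{\max}+(1-C_{\max})\varepsilon_t=\frac{c_\varepsilon b_1\sqrt N\,e_t}{|\mathcal A|R_{\max}},\qquad e_0\le\mathcal O\Big(1-\frac{1-c_\varepsilon}{\Theta(\sqrt N)}\Big)\frac{\rho_0\|W^\star\|}{K}.\tag{2}$$
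*Then, with probability at least $1-Tq^{-d}$:*

*(Z1) $e_{t+1}\le\kappa e_t$ for $t\le\log_\gamma(1/N)$.*

*(Z2) For $T\ge\log_\gamma(1/N)$,*
$$\|Q(W^{(T,0)})-Q^\star\|_\infty=\Theta(e_T)\le\frac{C_{\max}|\mathcal A|R_{\max}}{(1-\gamma)^2b_2\sqrt N}.$$

**Proposition 1 (Both conclusions fail).** *Allow the hidden constants to depend on $\gamma,K,L,d,|\mathcal A|,R_{\max},\rho_0$ and $W^\star$. Fix $0<C_{\max}<\min\{1,b_2/(2b_1)\}$. Let $N$ be large, $q=N$ and $T=\lceil\log_\gamma(1/N)\rceil$. For any $\eta,\beta,M$, there are a finite MDP and an initialization such that, with probability at least $0.99$, the hypotheses of Claim Z hold with $\varepsilon_t\equiv1/2$ and both (Z1) and (Z2) fail.*

Appendix E also covers constants that depend on the whole MDP, and schedules clipped to $[0,1]$.

**Proposition 2 (The norm must change).** *For every $\lambda\in(\kappa,1)$ there is a two-state, one-action MDP satisfying Assumptions 1–5, with $\rho_0>0$ and the following property. Given $\eta,\beta,M$, for all small $e>0$ and every $N$, some initialization with $e_0=e$ gives $e_1\ge\lambda e_0$ with probability at least $1/2$.*

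We now set the parameters of the corrected theorem.

**The gradient bound.** Let $G=\sqrt{L/K}\,(1+\max_\ell\|W_\ell^\star\|_2)^{L-1}$. By the chain rule, $\|\nabla Q(W;z)\|\le G$ when $\|W-W^\star\|\le1$. Decrease $\rho$, if necessary, so that $\rho\le G^2$ and all nonzero eigenvalues of $\Sigma$ lie in $[\rho,G^2]$.

**The inner loop.** Put $\theta=c_\varepsilon(\sqrt\gamma-\gamma)$, so that
$$\theta\le\tfrac14,\qquad\gamma+\theta\le\sqrt\gamma,\qquad\gamma+2\theta\le\kappa.$$
Take $0<\eta\le G^{-2}$ and $0\le\beta<1$. Define polynomials in $\lambda$ by $p_{-1}=p_0=1$ and $p_{m+1}=(1+\beta-\eta\lambda)p_m-\beta p_{m-1}$. Choose $M$ with
$$\max_{\lambda\in[\rho,G^2]}|p_M(\lambda)|\le\theta/4.\tag{3}$$
Every large $M$ works, because the characteristic roots stay in a compact subset of the open unit disc. Set
$$\tau=\max\Big\{\frac1\rho,\frac{\eta M}{1-\beta}\Big\},\qquad\omega=\frac{\theta}{800\,\tau G^2},\qquad\zeta=\frac{4GR_{\max}}{1-\gamma}\cdot\frac{1+\sqrt{2\log(Mq^d)}}{\sqrt N}.$$

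**The neighborhood.** Let $C(W)$ be the $\nu^\star$-probability that the greedy action of $Q(W)$ differs from $\pi^\star$. Choose $\delta>0$ with $2\delta\le\min\{1,R_{\max}/((1-\gamma)G)\}$ so that, on $\mathcal B=\{W:\|W-W^\star\|\le2\delta\}$, Assumptions 4 and 5 hold and
$$\mathbb E_{\mu^\star}\|\nabla Q(W)-\psi\|\le\theta\omega G,\qquad C(W)\le\frac{\omega}{2H}.\tag{4}$$
Such a $\delta$ exists by Assumption 3 and dominated convergence. For given $\eta,\beta,M$, it does not depend on $N$ or $T$.

Let $\bar g_t^{(m)}$ be the mean of $g_t^{(m)}$ given the past, and let $S_t=\mathcal E_t+\sqrt\tau\,\zeta$.

**Lemma 1 (One outer loop).** *Take Assumptions 1–5. Suppose that $\varepsilon_t\le\omega/(2H)$, that $\|g_t^{(m)}-\bar g_t^{(m)}\|\le\zeta$ whenever $W^{(t,m)}\in\mathcal B$, and that*
$$\|W^{(t,0)}-W^\star\|+4\sqrt\tau S_t\le\delta.\tag{5}$$
*Then*
$$\|W^{(t+1,0)}-W^{(t,0)}\|\le4\sqrt\tau S_t,\qquad\mathcal E_{t+1}\le(\gamma+\theta)\mathcal E_t+2\sqrt\tau\,\zeta.$$

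**Theorem 1 (Convergence to $Q^\star$, corrected).** *Take Assumptions 1–5. Let $T_\star=1$ if $\mathcal W^\star\cap\mathcal B=\{W^\star\}$, and $T_\star=T$ otherwise. Suppose*
$$0\le\varepsilon_t\le\frac{\omega}{2H},\qquad\|W^{(0,0)}-W^\star\|\le\frac{(1-\gamma)\delta}{18G\sqrt\tau},\qquad\zeta\le\frac{(1-\gamma)\delta}{40\,\tau T_\star},\tag{6}$$
*where $\varepsilon_t$ may depend on the past. Then, with probability at least $1-Tq^{-d}$:*

*1. For $t<T$, we have $\mathcal E_{t+1}\le\kappa\,\mathcal E_t$ whenever $\mathcal E_t\ge2\sqrt\tau\,\zeta/\theta$. For all $t\le T$,*
$$e_t\le\frac{G}{\sqrt\rho}\,\kappa^te_0+\frac{4\tau\zeta}{1-\gamma}.$$

*2. If $T\ge\log_\gamma(1/N)$, then*
$$\sqrt\rho\,e_T\le\|Q(W^{(T,0)})-Q^\star\|_\infty\le Ge_T\le\frac{20\,\tau G^2R_{\max}\big(1+\sqrt{2\log(Mq^d)}\big)}{(1-\gamma)^2\sqrt N}.$$

**Remark 1 (Selection of $\varepsilon_t$).** The schedule (2) is admissible once it is clipped to $[0,\omega/(2H)]$. So is any constant in that interval.

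**Remark 2 (Sample complexity).** The last condition in (6) is a lower bound on $N$. For $\beta=0$, the choice $M=\lceil\log(4/\theta)/(\eta\rho)\rceil$ satisfies (3) and gives $\tau\le(1+\log(4/\theta))/\rho$. A small uniform error $\xi$ is then reached with $NMT$ transitions, where $T=\lceil\log_\gamma(1/N)\rceil$ and
$$N=\widetilde{\mathcal O}\Big(\frac{G^4R_{\max}^2\,d}{\rho^2(1-\gamma)^4\xi^2}\Big).$$

**Remark 3 (The factor $C_{\max}$ must go).** Consider one action, two states with rewards $0$ and $1$, and i.i.d. Bernoulli($p$) states. Then $Q^\star(s)=r(s)+\gamma p/(1-\gamma)$. Learning $Q^\star$ amounts to estimating the bias of a coin, yet $C_{\max}$ may be arbitrarily small.

### 4.4 The Roadmap of Proofs, Comparison with Existing Works, and Limitations

Lemma 2 shows that the mean gradient is linear up to a small relative error. The inner loop is therefore a perturbed heavy-ball iteration on a quadratic. By stationarity, the minimizer of that quadratic has at most $\gamma$ times the error of the target network. Lemma 3 bounds the effect of the perturbation.

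The network enters only through (1), (4), the bound $G$ and Assumption 5. All layers are treated together, and no Hessian, Gaussian comparison or covering argument is needed.

The argument in [1] instead bounds distribution shift by an additive term that does not decrease with $N$. Its inner induction then takes $M=\log\gamma^{-1}$ steps of size $1/\Theta(N)$. The contraction factor of each such step tends to one, so those steps cannot supply the claimed factor $\gamma$.

Besides the added assumptions, the cap and the change of norm, Theorem 1 differs from Claim Z in its constants. Our $\delta$ depends on the feature distribution and the action gaps, and (4) requires the greedy policy to be nearly optimal. Even when $\delta$ is of order $\rho$, conditions (6) ask for an initial radius of order $\rho^{3/2}$ and $N$ of order $\rho^{-4}$. Claim Z states $\rho$ and $\rho^{-2}$. We do not claim that our exponents are optimal.

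## 5. Conclusions and Discussions

Near a regular solution and with limited exploration, a DQN converges for the same reason as on-policy linear temporal-difference learning. The geometric rate and the $N^{-1/2}$ error proposed in [1] hold in this setting. Its exploration schedule and its stepwise Frobenius contraction fail in general. Dependent samples and reuse of samples across gradient steps are not covered by our theorem.

## Appendix A. Definitions and Notations

Write $\Delta_W=Q(W)-Q^\star$ and $\|u\|_\Sigma=(u^\top\Sigma u)^{1/2}$. Draw $z\sim\mu^\star$, draw its next state $s'$, and put $z'=(s',\pi^\star(s'))$. Stationarity gives $z'\sim\mu^\star$. Let $\Gamma=\mathbb E[\psi(z)\psi(z')^\top]$.

Let $W\in\mathcal B$, $W'\in\mathcal W^\star\cap\mathcal B$ and $u=W-W'$. By (1) and (4),
$$\|\Delta_W\|_\infty\le G\|u\|,\qquad\mathbb E_{\mu^\star}|\Delta_W-\psi^\top u|\le\theta\omega G\|u\|.\tag{7}$$
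The remainder $\Delta_W-\psi^\top u$ is bounded by $2G\|u\|$, so its $L^2(\mu^\star)$ norm is at most $\sqrt{2\theta\omega}\,G\|u\|$. Therefore
$$\big|\mathcal E(W)-\|u\|_\Sigma\big|\le\frac{\theta\|u\|}{20\sqrt\tau}.\tag{8}$$

## Appendix B. Proof of Lemma 1 and Theorem 1

We use two lemmas, proved in Appendices C and D.

**Lemma 2 (Linearization).** *Let $W^{(t,0)},W^{(t,m)}\in\mathcal B$, $W'\in\mathcal W^\star\cap\mathcal B$ and $\varepsilon_t\le\omega/(2H)$. With $u_j=W^{(t,j)}-W'$,*
$$\|\bar g_t^{(m)}-\Sigma u_m+\gamma\Gamma u_0\|\le8\omega G^2(\|u_m\|+\|u_0\|).$$

**Lemma 3 (Perturbed heavy ball).** *Let $m\le M$ and $y_{-1}=y_0$. Suppose that for $j<m$,*
$$y_{j+1}=y_j-\eta(\Sigma y_j+f_j)+\beta(y_j-y_{j-1}),\qquad\|f_j\|\le F.$$
*Then*
$$\|y_m-y_0\|\le\sqrt{2\tau}\,\|y_0\|_\Sigma+2\tau F,\qquad\|y_m-p_m(\Sigma)y_0\|_\Sigma\le\sqrt\tau F.$$

**Proof of Lemma 1.** Let $W'\in\mathcal W^\star$ be nearest to $W^{(t,0)}$. By (5), it lies in $\mathcal B$. Put $u_m=W^{(t,m)}-W'$. Assumption 5 and (8) give
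$$\|u_0\|\le\sqrt\tau\,\mathcal E_t,\qquad\|u_0\|_\Sigma\le(1+\theta/20)\mathcal E_t.$$

Let $\psi(z)^\top u^\dagger$ be the $L^2$ projection of $\gamma\psi(z')^\top u_0$ onto the linear functions of $\psi(z)$. The normal equations and $z'\sim\mu^\star$ give
$$\Sigma u^\dagger=\gamma\Gamma u_0,\qquad\|u^\dagger\|_\Sigma\le\gamma\|u_0\|_\Sigma.\tag{9}$$
Thus $y_m=u_m-u^\dagger$ obeys the recursion of Lemma 3 with $f_m=g_t^{(m)}-\Sigma u_m+\gamma\Gamma u_0$. Also $\|y_0\|_\Sigma\le2\|u_0\|_\Sigma\le3\mathcal E_t/\sqrt2$.

We show by induction that $\|u_m-u_0\|\le4\sqrt\tau S_t$ for $m\le M$. If this holds for all $j<m$, those iterates lie in $\mathcal B$ by (5), and $\|u_j\|+\|u_0\|\le6\sqrt\tau S_t$. Lemma 2 then gives $\|f_j\|\le F$, where
$$\sqrt\tau F=48\,\omega\tau G^2S_t+\sqrt\tau\,\zeta=0.06\,\theta S_t+\sqrt\tau\,\zeta.$$
Lemma 3 closes the induction:
$$\|u_m-u_0\|\le\sqrt\tau\,\big(3\mathcal E_t+0.12\,\theta S_t+2\sqrt\tau\,\zeta\big)\le4\sqrt\tau S_t.$$

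In particular $\|u_M\|\le5\sqrt\tau S_t$. Combining (8), Lemma 3, (3) and (9),
$$\begin{aligned}
\mathcal E_{t+1}&\le\|u^\dagger\|_\Sigma+\|p_M(\Sigma)y_0\|_\Sigma+\sqrt\tau F+\theta S_t/4\\
&\le(\gamma+\theta/2)(1+\theta/20)\mathcal E_t+0.31\,\theta S_t+\sqrt\tau\,\zeta\\
&\le(\gamma+\theta)\mathcal E_t+2\sqrt\tau\,\zeta.\qquad\blacksquare
\end{aligned}$$

**Proof of Theorem 1.** Put $V=R_{\max}/(1-\gamma)$ and $D_0=\|W^{(0,0)}-W^\star\|$.

*Sampling error.* On $\mathcal B$ we have $|Q(W)|\le2V$. Condition on the past and suppose $W^{(t,0)},W^{(t,m)}\in\mathcal B$. Then $g_t^{(m)}$ averages $N$ i.i.d. vectors of norm at most $4GV$. So $\|g_t^{(m)}-\bar g_t^{(m)}\|$ has mean at most $4GV/\sqrt N$, and replacing one sample changes it by at most $c=8GV/N$.

McDiarmid's inequality [11] says that a function of $N$ independent variables with differences bounded by $c$ exceeds its mean by $a$ with probability at most $\exp(-2a^2/(Nc^2))$. The deviation therefore exceeds $\zeta$ with probability at most $q^{-d}/M$. We exclude these events for all $TM$ steps, at a cost of $Tq^{-d}$.

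*Induction over $t$.* Suppose (5) holds in all loops before $t$. Since $1-\gamma-\theta\ge1-\sqrt\gamma\ge(1-\gamma)/2$, Lemma 1 gives
$$\mathcal E_j\le(\gamma+\theta)^j\mathcal E_0+\frac{4\sqrt\tau\,\zeta}{1-\gamma},\qquad j\le t.\tag{10}$$
Note that $\mathcal E_0\le GD_0$ and $G\sqrt\tau\ge1$. If $T_\star=T$, the left side of (5) is at most
$$D_0+4\sqrt\tau\sum_{j\le t}S_j\le\frac{9G\sqrt\tau D_0+20T\tau\zeta}{1-\gamma}\le\delta.$$
If instead $W^\star$ is the only solution in $\mathcal B$, it is the solution nearest to $W^{(t,0)}$, because the previous loop (or (6), for $t=0$) gives $\|W^{(t,0)}-W^\star\|\le\delta$. The left side of (5) is then at most
$$5\sqrt\tau S_t\le\big(\tfrac5{18}+\tfrac{25}{40}\big)\delta<\delta.$$
So (5) holds for all $t<T$, and (10) holds for all $j\le T$.

*Conclusions.* Every $W^{(t,0)}$ is within $\delta$ of $W^\star$, so its nearest solution lies in $\mathcal B$. Assumption 5 and (7) give
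$$\sqrt\rho\,e_t\le\mathcal E_t\le\|Q(W^{(t,0)})-Q^\star\|_\infty\le Ge_t.$$
Part 1 follows from this chain, Lemma 1, (10) and $\gamma+2\theta\le\kappa$.

For part 2, $(\gamma+\theta)^T\le\gamma^{T/2}\le N^{-1/2}$ and $\sqrt\tau\,\mathcal E_0\le\delta$. Also $G\delta/\sqrt N\le V/\sqrt N\le G\tau\zeta$. Hence
$$Ge_T\le G\sqrt\tau\,\mathcal E_T\le\frac{G\delta}{\sqrt N}+\frac{4G\tau\zeta}{1-\gamma}\le\frac{5G\tau\zeta}{1-\gamma},$$
which is the stated bound. $\blacksquare$

## Appendix C. Proof of Lemma 2

Write $W=W^{(t,m)}$ and $\bar W=W^{(t,0)}$. Let $P$ be the state kernel of the behavior policy, with stationary distributions $\nu$ and $\mu$. At a state drawn from $\nu^\star$, this policy departs from $\pi^\star$ with probability
$$p\le C(\bar W)+\varepsilon_t\le\omega/H.$$
Thus $\mathrm{TV}(\nu^\star,\nu^\star P)\le p$. Telescoping gives
$$\nu^\star-\nu=\sum_{k\ge0}(\nu^\star-\nu^\star P)P^k.$$
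The kernel $P^k$ multiplies total variation distance by at most the $k$-th term of the sum in Assumption 4. Hence $\mathrm{TV}(\nu,\nu^\star)\le Hp$, and $\mathrm{TV}(\mu,\mu^\star)\le(H+1)p\le2\omega$.

By the Bellman equation,
$$\bar g_t^{(m)}=\mathbb E_\mu\Big[\Big(\Delta_W(z)-\gamma\big[\max_aQ(\bar W;s',a)-V^\star(s')\big]\Big)\nabla Q(W;z)\Big].$$
By (7), the scalar factor is bounded by $D=G(\|u_m\|+\|u_0\|)$. We make four replacements in order.

1. Replace $\mu$ by $\mu^\star$. The error is at most $2\,\mathrm{TV}(\mu,\mu^\star)GD\le4\omega GD$.
2. Replace the inner bracket by $\Delta_{\bar W}(z')$. The two agree when the greedy action at $s'\sim\nu^\star$ is $\pi^\star(s')$, and both are bounded by $G\|u_0\|$. The error is at most $2\omega GD$.
3. Replace $\nabla Q(W;z)$ by $\psi(z)$. By (4), the error is at most $\omega GD$.
4. Replace $\Delta_W(z)$ by $\psi(z)^\top u_m$ and $\Delta_{\bar W}(z')$ by $\psi(z')^\top u_0$. By (7), the error is at most $\omega GD$.

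The result is $\Sigma u_m-\gamma\Gamma u_0$, and the errors sum to at most $8\omega GD$. $\blacksquare$

## Appendix D. Proof of Lemma 3

Let $d_j=y_j-y_{j-1}$ and $v_j=y_{j+1}-y_{j-1}$. The recursion reads
$$\frac{1+\beta}{2\eta}(d_{j+1}-d_j)+\frac{1-\beta}{2\eta}v_j+\Sigma y_j=-f_j.$$
Define $J_j=\frac{1+\beta}{2\eta}\|d_j\|^2+y_j^\top\Sigma y_{j-1}$. Taking the inner product of the recursion with $v_j=d_{j+1}+d_j$ gives
$$J_{j+1}-J_j=-\frac{1-\beta}{2\eta}\|v_j\|^2-f_j^\top v_j.$$
We have $J_0=\|y_0\|_\Sigma^2$. Since $\eta\Sigma\preceq I$,
$$J_m\ge\tfrac12\|d_m\|_\Sigma^2+y_m^\top\Sigma y_{m-1}\ge\tfrac12\|y_m\|_\Sigma^2.$$

Put $\ell=\sum_{j<m}\|v_j\|$. Summing the identity and using $\sum_{j<m}\|v_j\|^2\ge\ell^2/M$ gives $\frac12\|y_m\|_\Sigma^2+\frac{\ell^2}{2\tau}\le\|y_0\|_\Sigma^2+F\ell$. Equivalently,
$$\tau\|y_m\|_\Sigma^2+(\ell-\tau F)^2\le2\tau\|y_0\|_\Sigma^2+\tau^2F^2.\tag{11}$$
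Since $y_m-y_0=v_{m-1}+v_{m-3}+\cdots$, we have $\|y_m-y_0\|\le\ell$, and the first bound follows. For the second, apply (11) to $y_j-p_j(\Sigma)y_0$, which obeys the same recursion and starts at zero. $\blacksquare$

## Appendix E. Proofs of the Counterexamples

Both examples use $K=L=1$ and $d=2$. Thus $Q(w;z)=\phi(w^\top x(z))$, and the unique solution will be $w^\star=(1,1)$.

**Proof of Proposition 1.** Take an integer $n\ge4\log(100NMT)$, states $0,\dots,n+1$, and two actions.

- *Reset* leads to state $0$, pays $-\gamma$, and has feature $(0,0)$.
- *Go* pays $1-\gamma$. From $s<n$ it leads to $s+1$. From $n$ or $n+1$ it leads to a uniform element of $\{n,n+1\}$. Its feature is $(1,0)$ for $s\le n$ and $(0,1)$ for $s=n+1$.

The Bellman equation gives $Q^\star(s,\text{go})=1$ and $Q^\star(s,\text{reset})=0$, so $Q(w^\star)=Q^\star$. The distribution $\mu^\star$ is uniform on $(n,\text{go})$ and $(n+1,\text{go})$, so $\rho_0=1/2$. Take $R_{\max}=1$ and initialize at
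$$w=(1,1+e),\qquad e=\frac{1+C_{\max}}{c_\varepsilon b_1\sqrt N}.$$
For large $N$, the sample-size and initialization conditions of Claim Z hold. At these weights the greedy policy is optimal, so $C_t=0$, and (2) gives $\varepsilon_t=1/2$.

The behavior policy therefore plays *go* with probability $3/4$ in every state. The chain is in $\{n,n+1\}$ exactly when its last $n$ actions were *go*. This has stationary probability $(3/4)^n\le1/(100NMT)$.

A transition from any state $s<n$ ends in a state at most $n$. The network equals $Q^\star$ at both states and $V^\star\equiv1$, so the temporal-difference error is exactly zero. By a union bound, with probability at least $0.99$ every gradient is zero and the weights never move.

On this event $e_t=e$ for all $t$, which violates (Z1). It also violates (Z2), since
$$\|Q(W^{(T,0)})-Q^\star\|_\infty=e\ge\frac{1}{(1-\gamma)^2b_1\sqrt N}>\frac{2C_{\max}}{(1-\gamma)^2b_2\sqrt N}.$$
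Claim Z allows a failure probability of only $T/N^2$, which tends to zero. $\blacksquare$

**Remark 4 (Other readings of Claim Z).** Suppose the hidden constants may depend on the whole MDP. Take $n=1$, make state $0$ absorbing, and let $\mu^\star$ be the stationary distribution reached from state $1$. The behavior policy's stationary distribution is concentrated on state $0$. The same failure now has probability one, on an MDP that does not depend on $N$.

Suppose instead that (2) is clipped to $[0,1]$. Take a small constant $e$ in the original example. For large $N$ we get $\varepsilon_t=1$, and with probability at least $0.99$ the error stays at $e$.

**Remark 5 (The cap is needed).** The MDP in Proposition 1 satisfies Assumptions 3–5 with $H=n+1$, because two copies driven by the same randomness meet within $n+1$ steps. The argument applies to any $e>0$ and any schedule with $\varepsilon_t\ge2\log(100NMT)/n$. The dependence on $H$ in (6) is therefore necessary up to a logarithmic factor.

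**Proof of Proposition 2.** Let $\sigma=\gamma(1-\lambda)$, $x(1)=(1,0)$ and $x(2)=(0,\sigma)$. State $2$ leads to state $1$, and state $1$ leads to a uniformly random state. Define the rewards through the Bellman equation so that $Q^\star=Q(w^\star)$. The chain is ergodic and $\rho_0=\sigma^2/3$.

Write $u=w-w^\star$, with initial value $\bar u$. While $w_2>0$, the second coordinate of the gradient in the first outer loop is
$$h_m\sigma^2\big(u_2-\gamma\bar u_1/\sigma\big),$$
where $h_m$ is the fraction of batch $m$ at state $2$. The loop therefore ends with
$$u_2=p\,\bar u_2+\frac{1-p}{1-\lambda}\,\bar u_1,$$
where $p$ depends on $\eta,\beta$ and the $h_m$, but not on $\bar u$. Since $h_m\in[0,1]$, the condition $w_2>0$ holds throughout when $e$ is small in terms of $\eta,\beta,M$ and $\lambda$.

There is only one action, so we may run $\bar u=(0,e)$ and $\bar u=(e,0)$ on the same samples. For every real $p$,
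$$\max\Big\{|p|,\frac{|1-p|}{1-\lambda}\Big\}\ge\frac1{2-\lambda}\ge\lambda.$$
On every sample path, one of the two runs has $e_1\ge\lambda e$. Hence one of them does so with probability at least $1/2$. $\blacksquare$

## Appendix F. The Growth Condition for Deep Networks

**The constant $\rho_0$ vanishes for $L\ge2$.** For $c>0$, replacing $(W_1,W_2)$ by $(cW_1,W_2/c)$ preserves the output and the activation pattern. Differentiating at $c=1$ shows that $(W_1^\star,-W_2^\star,0,\dots,0)\in\ker\Sigma$. If this vector is zero, then $\psi=0$. In both cases $\rho_0=0$, and no finite $N$ meets the hypothesis of Claim Z.

**A sufficient condition for Assumption 5.** Take Assumption 3, and suppose $\mathcal W^\star$ contains a smooth manifold through $W^\star$ with tangent space $\ker\Sigma$. For $W$ near $W^\star$, let $W'$ be the nearest point of this manifold and put $u=W-W'$.

The vector $u$ is normal to the manifold at $W'$, so its component in $\ker\Sigma$ is $o(\|u\|)$ as $W\to W^\star$. By (1) and dominated convergence, $\mathcal E(W)=\|u\|_\Sigma+o(\|u\|)$. Let $\rho$ be a quarter of the least nonzero eigenvalue of $\Sigma$. Then, near $W^\star$,
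$$\mathcal E(W)\ge\sqrt\rho\,\|u\|\ge\sqrt\rho\,e(W).$$

When $\rho_0>0$, take the manifold to be the point $W^\star$. The inequality then also shows that $W^\star$ is isolated.

For an example of any depth, take $K=1$, positive scalars $w_2^\star,\dots,w_L^\star$, and $\mathbb E_{\mu^\star}[xx^\top\mathbf 1\{w_1^{\star\top}x>0\}]\succ0$. The required manifold is the level set of $W\mapsto w_L\cdots w_2w_1$ through $W^\star$.
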